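\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\title{\LARGE\bf Strong string stability under time-headway control:\\ two short proofs and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a chain of identical double-integrator vehicles, each following its predecessor with a linear controller and a constant time headway. Farnam and Sarlette stated three theorems on how disturbances affect such a chain as its length $N$ grows, and we give simpler proofs of two of them. The first is their impossibility theorem: no stabilizing controller with finite DC gain achieves $(L_2,\ell_2)$ string stability. We derive it from one test signal and the Cauchy--Schwarz inequality. The second says that a PD controller with enough headway succeeds if the leader is undisturbed, and we derive it from one polynomial identity. The third theorem asserts $(L_2,\ell_\infty)$ string stability for a PD controller, and we show that it is false as stated. For every rational stabilizing controller with finite DC gain, the $(L_2,\ell_\infty)$ gain grows at least like $\sqrt{\log N}$. For PD controllers with enough headway this rate is exact, and adding a sufficiently small positive integral term makes the gain bounded.
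\end{abstract}

\section{Introduction}\label{sec:intro}

In a vehicle chain, each member regulates its distance to the one ahead, so a disturbance on one vehicle is passed on to all those behind it. \emph{String stability} \cite{SH} asks that the resulting spacing errors obey a bound that does not depend on the number of vehicles. For identical double integrators that react only to the distance to their predecessor, no linear controller achieves this \cite{SPH}. The usual remedy is a \emph{time headway}, which makes the target distance grow with the vehicle's own speed. A large enough headway keeps a single disturbance from being amplified along the chain \cite{KM}.

Stronger requirements arise when all vehicles are disturbed at once; see \cite{SSM} for a review and \cite{BJ} for a related notion. Measure each signal by its $L_2$ norm in time. One can then sum the squares over the vehicles, which gives $(L_2,\ell_2)$ string stability, or take the worst vehicle, which gives $(L_2,\ell_\infty)$ string stability. Farnam and Sarlette \cite{FS} studied both notions under time headway and stated three theorems.
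\begin{enumerate}
\item Some PD controller with enough headway is $(L_2,\ell_2)$ string stable when the leader is undisturbed.
\item No stabilizing controller with finite DC gain is $(L_2,\ell_2)$ string stable when the leader can be disturbed.
\item Some PD controller with enough headway is $(L_2,\ell_\infty)$ string stable.
\end{enumerate}
Their companion paper \cite{FS2} contains the second statement with essentially the same proof, and adds that PID control achieves $(L_2,\ell_2)$ string stability.

We prove the first two statements at full strength by shorter arguments. For the impossibility theorem, the proofs in \cite{FS,FS2} choose a frequency window, place part of the input energy in it, and estimate a geometric sum uniformly over the window. We pair each error with one decaying exponential, and obtain a sharp lower bound for every $N$. For the first statement, \cite{FS} computes a Gram matrix, applies Gerschgorin's theorem, and treats low and high frequencies separately. We replace these steps by one inequality that holds at all frequencies.

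The third statement cannot be reproved, because it is false under the definition given in \cite{FS}. Theorem~3 below refutes it for every rational stabilizing controller with finite DC gain, and hence for every stabilizing PD controller. Theorems~4 and~5 give what holds in its place. With enough headway, PD control yields a uniform bound at each frequency and an $(L_2,\ell_\infty)$ gain of order $\sqrt{\log N}$. With a small integral term added, the gain is bounded. We have not found this correction in the literature.

Several ideas come from earlier work. The solution formula \eqref{eq:sol} is in \cite{FS}, as is the observation that unit transmission at zero frequency is the obstruction to $(L_2,\ell_2)$ string stability. Steady-state lower bounds were used for bidirectional chains in \cite{SPH,BH}. Our exponential test signal is the usual reproducing kernel of the Hardy space. The counterexample is related to Baillon's theorem on the failure of maximal regularity in the supremum norm \cite{Bai} and to its discrete version by Kalton and Portal \cite{KP}; see also \cite{JSW}. We borrow from that subject the idea of grouping inputs into blocks of geometrically growing length. No result of these papers is used in our proofs.

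Section~\ref{sec:setting} gives the model, the definitions and the inequality for PD control. Section~\ref{sec:l2} contains the two short proofs. Section~\ref{sec:linf} treats the $(L_2,\ell_\infty)$ case, and Section~\ref{sec:ex} computes the constants for the example of \cite{FS}.

\section{Problem Setting}\label{sec:setting}

\subsection{Model of the Chain}

Vehicles $0,1,\dots,N$ have positions $x_i$, control inputs $u_i$ and disturbances $d_i$. With headway $h\ge0$ and standstill distance $r_0$, the dynamics and the spacing errors are
\[
\ddot x_i=u_i+d_i\quad(0\le i\le N),\qquad
e_i=x_{i-1}-x_i-h\dot x_i-r_0\quad(1\le i\le N).
\]
The leader has $u_0=0$. Each follower applies $u_i=K(s)e_i$, where $K$ is a real linear time-invariant controller that does not depend on $i$ or $N$. The chain starts in equilibrium, so $e$ denotes the response to $d$ alone.

\subsection{Definitions of String Stability}

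Write $\|f\|$ for the norm of a signal in $L_2(\mathbb R)$ and $\hat f(s)$ for its Laplace transform, or its Fourier transform when $s=j\omega$. For a vector of signals, let
\[
\|f\|_2=\Big(\sum_i\|f_i\|^2\Big)^{1/2},\qquad \|f\|_\infty=\max_i\|f_i\| .
\]

\noindent\textbf{Definition ($(L_2,\ell_p)$ string stability, $p=2,\infty$):} \emph{There is a constant $C$ such that $\|e\|_p\le C\|d\|_p$ for all $N$ and all $d$.}\medskip

By linearity, this is equivalent to the $\epsilon$--$\delta$ definitions in \cite{FS}. For fixed $N$, the smallest such $C$ is called the \emph{gain}.

\subsection{The Closed Loop}

Set
\[
D=s^2+(1+hs)K,\qquad T=\frac KD,\qquad L=\frac{1+hs}{D},\qquad P=\frac1D-TL=\frac{s^2}{D^2}.
\]
We call $K$ \emph{stabilizing} if $1/D$, $T$ and $L$ are bounded and analytic for $\operatorname{Re}s>0$. We then put $\lambda=\sup_\omega|L(j\omega)|$, which also bounds $|1/D(j\omega)|$. The DC gain $K(0)$ is the limit of $K(\sigma)$ as $\sigma\downarrow0$. If it is finite and $K$ is stabilizing, then
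\begin{equation}\label{eq:dc}
D(0)=K(0)\ne0,\qquad T(0)=1,
\end{equation}
where $K(0)\neq 0$ holds because $1/D$ is bounded.

With the convention $e_0=0$, the model gives $s^2e_i=(Ke_{i-1}+d_{i-1})-(1+hs)(Ke_i+d_i)$. This reads $e_i=Te_{i-1}+d_{i-1}/D-Ld_i$, and iterating it yields
\begin{equation}\label{eq:sol}
e_i=\frac{T^{i-1}}{D}\,d_0-Ld_i+\sum_{k=0}^{i-2}PT^k\,d_{i-1-k}.
\end{equation}

\noindent\textbf{Proposition 1:} \emph{Let $K=bs+a$ with $a>0$ and $b\ge0$. Let $h>\sqrt{2/a}$ and put $\mu=a(ah^2-2)>0$. Then $K$ is stabilizing, and at every $s=j\omega$,}
\begin{equation}\label{eq:key}
\mu|P|\le1-|T|^2 .
\end{equation}

\noindent\emph{Proof:} The quadratic $D=(1+hb)s^2+(b+ha)s+a$ has positive coefficients, so $K$ is stabilizing. Expanding the squares gives
\[
|D|^2-|K|^2=\mu\omega^2+(1+hb)^2\omega^4\ \ge\ \mu\omega^2 .
\]
Divide by $|D|^2$. \hfill$\square$\medskip

In particular $|T(j\omega)|<1$ for $\omega\ne0$, which is the headway requirement of \cite[Prop.~2]{FS}. Summing a geometric series, we get for $\omega\ne0$
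\begin{equation}\label{eq:sum}
\sum_{k\ge0}|PT^k|=\frac{|P|}{1-|T|}\le\frac{1+|T|}{\mu}\le\frac2\mu .
\end{equation}

\section{Impossibility of $(L_2,\ell_2)$ string stability with finite DC gain}\label{sec:l2}

We separate the followers' disturbances from the leader's. Theorems~1 and~2 imply the theorems with the same numbers in \cite{FS}.

\subsection{Undisturbed leader}

\noindent\textbf{Theorem 1:} \emph{Let $K$ and $h$ be as in Proposition~1. If $d_0=0$, then $\|e\|_2\le(\lambda+2/\mu)\|d\|_2$ for all $N$.}\medskip

\noindent\emph{Proof:} Let $S(z_1,\dots,z_N)=(0,z_1,\dots,z_{N-1})$ be the shift, and view $\hat d(j\omega)$ as a vector in $\mathbb C^N$. Then \eqref{eq:sol} reads
\[
\hat e=-L\hat d+\sum_{k\ge0}PT^kS^{k+1}\hat d .
\]
The shift does not increase the Euclidean norm, so \eqref{eq:sum} gives $|\hat e|\le(\lambda+2/\mu)|\hat d|$ for $\omega\ne0$. Square and integrate over $\omega$. \hfill$\square$

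\subsection{Disturbance on the leader}

\noindent\textbf{Theorem 2:} \emph{Let $h\ge0$, and let $K$ be any stabilizing controller with $K(0)$ finite. For every $N$,}
\[
\sup\big\{\|e\|_2:\ \|d_0\|=1,\ d_1=\dots=d_N=0\big\}\ \ge\ \frac{\sqrt N}{|K(0)|}.
\]
\emph{Hence the chain is not $(L_2,\ell_2)$ string stable.}\medskip

\noindent\emph{Proof:} Take $d_0(t)=\sqrt{2\sigma}\exp(-\sigma t)$ for $t\ge0$, and zero for $t<0$. Then $\|d_0\|=1$ and $\hat d_0(\sigma)=1/\sqrt{2\sigma}$. By Cauchy--Schwarz, \eqref{eq:sol} and \eqref{eq:dc}, each of the $N$ errors satisfies
\[
\|e_i\|\ \ge\ |\langle e_i,d_0\rangle|=\sqrt{2\sigma}\,|\hat e_i(\sigma)|
=\left|\frac{T(\sigma)^{i-1}}{D(\sigma)}\right|\ \longrightarrow\ \frac1{|K(0)|}\qquad(\sigma\downarrow0).
\tag*{$\square$}
\]

Physically, when the leader keeps a constant unit acceleration, every follower must match it, and this takes a spacing error of $1/K(0)$. The proof does not require $K$ to be rational. The bound is an equality for the controllers of Proposition~1, since there $|T|\le1$ and $|D|\ge|K|\ge a$ on the imaginary axis.

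\section{$(L_2,\ell_\infty)$ String Stability with PD and PID controllers}\label{sec:linf}

The proof of \cite[Thm.~3]{FS} begins by bounding the contribution of the sum in \eqref{eq:sol} to $\|e_i\|$ by
\[
\Big(\sup_\omega\sum_k|PT^k|\Big)\|d\|_\infty .
\]
The triangle inequality, however, gives $\sum_k\sup_\omega|PT^k|$ as the factor. The order matters, because different vehicles can be disturbed at different frequencies. We first show that the claim itself fails.

\subsection{Failure with finite DC gain}

\noindent\textbf{Theorem 3:} \emph{Let $h\ge0$, and let $K$ be a rational stabilizing controller with $K(0)$ finite. There is $\kappa>0$ such that, for all integers $n\ge1$ and $N>4^n$, some real disturbance with $d_0=0$ satisfies}
\[
\|d\|_\infty\le2,\qquad \|e_N\|\ge\kappa\sqrt n .
\]
\emph{In particular, no stabilizing PD controller is $(L_2,\ell_\infty)$ string stable, whatever the headway.}\medskip

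\noindent\emph{Proof:} The function $|T(j\omega)|^2=T(j\omega)T(-j\omega)$ is smooth and even, and by \eqref{eq:dc} it equals $1$ at $\omega=0$. Thus $\log|T(j\omega)|=O(\omega^2)$. Also $|P(j\omega)|/\omega^2\to1/K(0)^2$ as $\omega\to0$. So there are $\omega_0,\beta>0$ with
\begin{equation}\label{eq:low}
|T(j\omega)|\ge2^{-\omega^2/\omega_0^2},\qquad |P(j\omega)|\ge\beta\omega^2\qquad\text{for }|\omega|\le\omega_0 .
\end{equation}
For $m=1,\dots,n$, let $\phi_m$ be a real signal of norm $1$ whose Fourier transform is supported in the band
\[
I_m=\{\omega:\ 2^{-m-1}<|\omega|/\omega_0\le2^{-m}\}.
\]
Define
\[
\hat d_{N-1-k}=T^{-k}\hat\phi_m\qquad\text{for }4^{m-1}\le k<4^m,\quad 1\le m\le n,
\]
and let all other disturbances vanish. Since $1\le k\le N-2$, we have $d_0=d_N=0$. The signals are real because $T(-j\omega)=\overline{T(j\omega)}$. On $I_m$, \eqref{eq:low} gives $|T|^{-k}\le2^{k/4^m}\le2$, so $\|d\|_\infty\le2$.

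In \eqref{eq:sol} the powers of $T$ cancel. Block $m$ contains $3\cdot4^{m-1}$ vehicles, so
\[
\hat e_N=\sum_{m=1}^n3\cdot4^{m-1}P\hat\phi_m .
\]
On $I_m$ we have $3\cdot4^{m-1}|P|\ge3\cdot4^{m-1}\beta\omega_0^2\,4^{-m-1}=3\beta\omega_0^2/16=:\kappa$. The bands are disjoint, so $e_N$ is a sum of $n$ orthogonal signals, each of norm at least $\kappa$. \hfill$\square$\medskip

\noindent\textbf{Remark 1:} These disturbances are defined on the whole time axis, as are the norms in \cite{FS}. To make them start at $t=0$, set them to zero before time $-t_0$ and delay them by $t_0$. This does not increase $\|d\|_\infty$. For fixed $N$ the closed loop is bounded on $L_2$, so the new value of $\|e_N\|$ tends to the old one as $t_0\to\infty$.

\subsection{What PD control does achieve}

Part (a) below is the conclusion that a frequency-by-frequency argument supports. Part (b) shows that the rate in Theorem~3 is exact for the controllers of Proposition~1.\medskip

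\noindent\textbf{Theorem 4:} \emph{Let $K$ and $h$ be as in Proposition~1, and allow disturbances on all vehicles, including the leader. For every $N$:}
\begin{enumerate}
\item[(a)] \emph{$\max_i|\hat e_i(j\omega)|\le(2\lambda+2/\mu)\max_i|\hat d_i(j\omega)|$ for almost every $\omega$. In particular, if one signal $w$ satisfies $|\hat d_i(j\omega)|\le|\hat w(j\omega)|$ for all $i$ and $\omega$, then $\|e\|_\infty\le(2\lambda+2/\mu)\|w\|$.}
\item[(b)] \emph{$\|e\|_\infty\le\big(2\lambda+\mu^{-1}\sqrt{1+\ln N}\,\big)\|d\|_\infty$.}
\end{enumerate}

\noindent\emph{Proof:} The first two coefficients in \eqref{eq:sol} have modulus at most $\lambda$, so (a) follows from \eqref{eq:sum}. For (b), recall that $\sum_{k\ge0}(k+1)|T|^{2k}=(1-|T|^2)^{-2}$ when $|T|<1$. Cauchy--Schwarz and \eqref{eq:key} then give, for $\omega\ne0$,
\[
\Big|\sum_{k=0}^{i-2}PT^k\hat d_{i-1-k}\Big|^2
\le\frac{|P|^2}{(1-|T|^2)^2}\sum_{k=0}^{i-2}\frac{|\hat d_{i-1-k}|^2}{k+1}
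\le\frac1{\mu^2}\sum_{k=0}^{i-2}\frac{|\hat d_{i-1-k}|^2}{k+1}.
\]
Integrate over $\omega$ and use $\sum_{k=0}^{i-2}1/(k+1)\le1+\ln N$. \hfill$\square$

\subsection{Recovering a uniform bound with integral action}

Integral action was proposed in \cite{FS,FS2} to obtain $(L_2,\ell_2)$ string stability. It also gives the $(L_2,\ell_\infty)$ property.\medskip

\noindent\textbf{Theorem 5:} \emph{Let $a,b,h,\mu$ be as in Proposition~1, and let $0<c\le\mu/(2h(1+hb))$. Then $K=bs+a+c/s$ is stabilizing, and the chain is $(L_2,\ell_\infty)$ string stable.}\medskip

\noindent\emph{Proof:} The cubic $\Delta=sD=(1+hb)s^3+(b+ha)s^2+(a+hc)s+c$ has positive coefficients, and
\[
(b+ha)(a+hc)-(1+hb)c=ab+ha^2+(ah^2-1)c>0 .
\]
So $K$ is stabilizing by the Routh--Hurwitz criterion. Expanding at $s=j\omega$ gives $|\Delta|^2-|sK|^2=\omega^2Q$, where
\[
Q=(1+hb)^2\omega^4+\big(\mu-2hc(1+hb)\big)\omega^2+h^2c^2>0 .
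\]
Thus $1-|T|^2=\omega^2Q/|\Delta|^2$, while $|P|=\omega^4/|\Delta|^2$. The ratio $|\Delta|^2/Q^2$ has degree $6$ over degree $8$ in $\omega$ and no real pole, so it is bounded by some $M$. Therefore $|T|\le1$ and $|P|\le M(1-|T|^2)^2$, which gives
\[
|PT^k|\le4M(1-|T|)^2|T|^k\le\frac{8M}{(k+1)(k+2)} .
\]
The last step holds because $\binom{k+2}{2}(1-|T|)^2|T|^k$ is one term of the binomial expansion of $\big((1-|T|)+|T|\big)^{k+2}=1$. These bounds do not depend on $\omega$, and they sum to $8M$. The triangle inequality in \eqref{eq:sol} now yields $\|e\|_\infty\le(2\lambda+8M)\|d\|_\infty$. \hfill$\square$

\section{Example}\label{sec:ex}

The simulations in \cite{FS} use $a=b=1/6$ and $h=5$. Here $\mu=13/36$, and with $q=1+14\omega^2+121\omega^4$,
\[
|T|^2=\frac{1+\omega^2}{q},\qquad |P|=\frac{36\,\omega^2}{q},\qquad |L|^2=\frac{36(1+25\omega^2)}{q}\le45 ,
\]
so $\lambda<7$. By Theorem~1, the $(L_2,\ell_2)$ gain from the followers' disturbances is below $13$ for every $N$. The gain from the leader's disturbance is exactly $6\sqrt N$.

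We have $q\le\exp(16\omega^2)$ everywhere and $q<3$ for $|\omega|\le1/4$. So \eqref{eq:low} holds with $\omega_0=1/4$ and $\beta=12$, which gives $\kappa=9/64$. By Theorems~3 and~4, for $N\ge5$ the $(L_2,\ell_\infty)$ gain lies between
\[
\tfrac9{128}\sqrt{\lfloor\log_4(N-1)\rfloor}\qquad\text{and}\qquad14+\tfrac{36}{13}\sqrt{1+\ln N}.
\]
The upper bound is below $21$ for $N=150$ and below $25$ for $N=10^6$. Growth this slow is consistent with the apparent saturation in the simulations of \cite{FS}. By Theorem~5, any integral gain $0<c\le13/660$ removes it.

\section{Conclusion}

The two $(L_2,\ell_2)$ theorems of Farnam and Sarlette follow from one exponential test signal and from the inequality $\mu|P|\le1-|T|^2$. Their $(L_2,\ell_\infty)$ theorem does not hold as stated. For PD control with $a>0$, $b\ge0$ and $h>\sqrt{2/a}$, the gain grows like $\sqrt{\log N}$. Among rational stabilizing controllers in this model, both strong forms of string stability therefore require a pole at the origin. For the $(L_2,\ell_\infty)$ form, it suffices to add a small integral term to one of these PD controllers. Measurement noise and actuator saturation lie outside the model, and their effect on that integral term would need a separate study.

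\end{document}
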